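\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cG}{\mathcal{G}}
\renewcommand{\labelitemi}{$\triangleright$}

\title{On Diagonalization Without Phases in Language Generation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Hanneke, Karbasi, Mehrotra, and Velegkas \cite{HKMV25} proved that language
generation in the limit is not closed under finite unions. This holds even when
one collection is countable, the other is uniformly generatable, and neither
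needs any samples. We give a simpler proof of their theorem at full strength.
Our adversary follows one rule: list $1,2,3,\dots$, but whenever the number that
is due has already been output by the generator, list the next negative integer
instead. Every positive output is then a mistake. If infinitely many numbers are
replaced, there are infinitely many positive outputs. Otherwise the negative
elements run out, and every later output is a mistake. The languages arising in
these two cases form the two collections.
\end{abstract}

\section{Introduction}

Suppose that each of two algorithms can learn, from examples, to produce new
strings of an unknown language, provided that the language comes from the
collection for which that algorithm was designed. One would like to merge them
into a single algorithm that handles both collections. In general this is
impossible, and this note gives a short explanation of why.

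\paragraph{Language Generation in the Limit.}
In the model of Kleinberg and Mullainathan \cite{KM24}, which descends from
Gold's model of identification \cite{Gol67}, an adversary lists the elements of a
language $K$ from a known collection $\cL$. After each element, a generator names
a string. It succeeds if, from some round $n^\star$ on, it names only elements of
$K$ that have not yet been listed. Every countable collection admits a successful
generator \cite{KM24}. For arbitrary collections, Li, Raman, and Tewari
\cite{LRT25} distinguished three guarantees:
\begin{itemize}
  \item \textbf{Uniform Generation:} one $n^\star$ serves the whole collection.
  \item \textbf{Non-Uniform Generation:} each language has its own $n^\star$.
  \item \textbf{Generation:} each enumeration of each language has its own
  $n^\star$.
\end{itemize}

\paragraph{Our Main Question.}
Li, Raman, and Tewari asked whether a finite union of generatable, or even
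non-uniformly generatable, collections must be generatable. Hanneke, Karbasi,
Mehrotra, and Velegkas \cite{HKMV25} and Bai, Panigrahi, and Zhang \cite{BPZ26}
showed that it need not be. The adversary of \cite{HKMV25} works in phases. It
follows a provisional language, waits for the generator to respond to that
language, and then moves to another.
\begin{itemize}
  \item \textbf{Q.} \emph{Can the hard target be defined directly, with no phases
  and no provisional languages?}
\end{itemize}

\subsection{Our Contributions}

We show that it can. The theorems below are those of \cite{HKMV25}, and our
contribution is the proof.
\begin{itemize}
  \item \textbf{A One-Line Diagonal.} We attach an explicit language $K_B$ to
  each set $B$ of positive integers. A generator is defeated by the set $B$ of
  all $t$ that it outputs before round $t$ (Lemma~\ref{lem:diagonal}). The
  verification takes a few lines and uses no earlier result.
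  \item \textbf{The Full Statements.} This one lemma gives both non-closure
  theorems of \cite{HKMV25}, including the versions for the particular
  collections in that paper. For completeness, we also include their third
  theorem, on eventually unbounded closure.
\end{itemize}

\noindent\textbf{Technical Novelty.}
A construction in phases must say when each phase ends, deal with a phase that
never ends, and check that the language produced in the limit belongs to the
union. Two choices remove these steps.

\medskip\noindent\emph{Idea 1 (Overwriting in Place).}
Start from $1,2,3,\dots$ and overwrite the members of $B$, from left to right,
with $-1,-2,-3,\dots$. If $B$ is finite, almost all positive integers survive. If
$B$ is infinite, all negative integers appear. So \emph{every} choice of $B$
yields a complete enumeration of a language in the union, and the adversary has
nothing to maintain.

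\medskip\noindent\emph{Idea 2 (Never Waiting).}
The adversary does not try to elicit a positive output and then falsify it. It
falsifies all positive outputs, by the same test in every round. Negative outputs
need no response, because only positive outputs cause negative integers to enter
the target.

\subsection{Related Work}

\noindent\textbf{Earlier Proofs of Non-Closure.}
We know of two. In \cite[Sections 4.1 and 4.2]{HKMV25}, each phase has two
subphases. One lists positive integers until the generator outputs a larger one,
and the other lists negative integers until it outputs a smaller one. The
analysis identifies the target, and finds the mistakes, separately for an endless
subphase of either kind and for infinitely many phases. Section~3 of
\cite{BPZ26} also gives a uniformly and a non-uniformly generatable collection,
neither needing samples, whose union is not generatable. That proof, which we
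describe from memory, has one kind of stage. It appeals to the generator's
success on an auxiliary language to obtain an unseen positive output, withholds
this output, releases a negative integer, and passes to a new auxiliary language.

The roles of the two halves of $\Z$, and the exchange of withheld positive
integers for released negative ones, come from these papers. Refusing to list a
number that the generator has output is the warm-up argument of
\cite[Proposition A.1]{HKMV25}, and is a form of Cantor's diagonal. Our
observation is that the warm-up already proves the full theorem once each refused
number is overwritten by the next negative integer.

\smallskip\noindent\textbf{Characterizations of Generation.}
Li, Han, Jiang, and Gao \cite{LHJG26} characterize the generatable collections by
the existence of compatible finite witnesses. Deducing non-closure from this
requires their normalization of arbitrary generators, followed by an argument
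that excludes every assignment of witnesses. We need neither step.

\smallskip\noindent\textbf{Positive Results on Unions.}
A finite union of uniformly generatable collections is generatable \cite{LRT25}.
Panigrahi, Wei, and Zhang \cite{PWZ26} show that generation is closed under
countable unions if all languages are listed in one fixed order of the domain.

\section{Preliminaries}

\paragraph{Notation.}
The set of strings is countably infinite, and we identify it with $\Z$. Write
$\Z_+=\{1,2,\dots\}$ and $\Z_-=\{-1,-2,\dots\}$. A \emph{language} is an infinite
subset of $\Z$, and a \emph{collection} is a set of languages. An
\emph{enumeration} of a language is a sequence $x_1,x_2,\dots$ of its elements in
which each element occurs exactly once. A \emph{generator} is any function $\cG$
from finite sequences of integers to integers. As in the theorems of
\cite{HKMV25}, it is deterministic and need not be computable.

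\begin{definition}[Generation \cite{KM24,LRT25}]
Given an enumeration $x_1,x_2,\dots$ of $K$, the output
$y_t=\cG(x_1,\dots,x_t)$ of round $t$ is \emph{correct} if
$y_t\in K\setminus\{x_1,\dots,x_t\}$, and is a \emph{mistake} otherwise. A
collection $\cL$ is \emph{generatable} if there is a generator such that, for
every $K\in\cL$ and every enumeration of $K$, all outputs from some round
$n^\star$ on are correct. It is \emph{non-uniformly generatable} if this can be
achieved with $n^\star$ independent of the enumeration, and \emph{uniformly
generatable} if it can be achieved with $n^\star$ independent of $K$ as well.
\end{definition}

\begin{definition}[Generation Without Samples \cite{HKMV25,BPZ26}]
A collection $\cL$ is \emph{non-uniformly generatable without samples} if there
are distinct integers $z_1,z_2,\dots$ such that each $K\in\cL$ contains $z_t$ for
all $t\ge n^\star$, for some $n^\star=n^\star(K)$. It is \emph{uniformly
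generatable without samples} if $n^\star$ can be taken independent of $K$.
\end{definition}

Each of these implies the corresponding notion with samples, with the same
$n^\star$: in round $t$, output the first of $z_t,z_{t+1},\dots$ that has not
been listed.

\begin{definition}[Eventually Unbounded Closure \cite{LRT25}]
A collection $\cL$ has the \emph{EUC property} if every enumeration of every
$K\in\cL$ has a prefix $x_1,\dots,x_t$ such that the languages of $\cL$
containing $\{x_1,\dots,x_t\}$ have an infinite intersection.
\end{definition}

\begin{remark}[Repetitions]
Allowing the adversary to repeat elements changes nothing below. The lower bound
uses no repetitions, and the generators just described tolerate them.
\end{remark}

\section{Results and Technical Overview}

The three theorems carry the same numbers as in \cite{HKMV25}.

\subsection{Non-Closure Under Finite Unions}

\begin{theorem}[\cite{HKMV25}]\label{thm:union}
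Two uncountable, non-uniformly generatable collections can have a union that is
not generatable.
\end{theorem}

\subsection{A Minimal Pair of Collections}

The strongest form restricts the two collections further.

\begin{theorem}[\cite{HKMV25}]\label{thm:minimal}
A union $\cL_1\cup\cL_2$ can fail to be generatable even though
\begin{itemize}
  \item $\cL_1$ is countable and non-uniformly generatable without samples, and
  \item $\cL_2$ is uncountable and uniformly generatable without samples.
\end{itemize}
\end{theorem}

\subsection{Non-Uniform Generation Without EUC}

\begin{theorem}[\cite{HKMV25}]\label{thm:euc}
Some uncountable, non-uniformly generatable collection lacks the EUC property.
\end{theorem}

\subsection{Technical Overview}

\paragraph{Warm-Up: Leaving Gaps.}
An adversary that lists $1,2,3,\dots$, skipping every number that the generator
has already output, makes every output a mistake. However, it has no control over
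the language that it lists. That language may miss all of $\Z_-$ and infinitely
much of $\Z_+$.

\paragraph{Filling the Gaps.}
Writing the next negative integer into each gap repairs this, since infinitely
many gaps now bring in all of $\Z_-$. Here is the start of a possible run.
\[
\begin{array}{l|rrrrrrr}
\text{round } t        & 1 & 2  & 3  & 4  & 5  & 6  & 7\\ \hline
\text{adversary } x_t  & 1 & 2  & -1 & 4  & 5  & -2 & 7\\
\text{generator } y_t  & 3 & -1 & 6  & -2 & -2 & -3 & -3
\end{array}
\]
The outputs $3$ and $6$ are overwritten, so they are mistakes. The outputs $-1$
and $-2$ are correct, but only because of those two mistakes. For $-3$ to be
correct, the generator must make a third. Thus it can keep finding correct
outputs only by continuing to make mistakes.

\section{Proofs}

\subsection{The Diagonal Lemma}

For $B\subseteq\Z_+$, define the sequence $E_B=(x_1,x_2,\dots)$ by
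\begin{equation}\label{eq:enum}
  x_t=\begin{cases}
        t & \text{if } t\notin B,\\
        -\,|B\cap\{1,\dots,t\}| & \text{if } t\in B.
      \end{cases}
\end{equation}
The $i$-th smallest member of $B$ is replaced by $-i$. Hence the terms are
distinct, and $E_B$ is an enumeration of the language
\[
  K_B=(\Z_+\setminus B)\cup\{-i : i\in\Z_+,\ i\le |B|\}.
\]

\begin{lemma}\label{lem:diagonal}
For every generator $\cG$ there is a set $B\subseteq\Z_+$ such that $\cG$ makes
infinitely many mistakes on the enumeration $E_B$ of $K_B$. In particular, no
collection that contains every $K_B$ is generatable.
\end{lemma}

\begin{proof}
Write $y_t=\cG(x_1,\dots,x_t)$, and define $B\subseteq\Z_+$ by
\begin{equation}\label{eq:diag}
  t\in B \iff t\in\{y_1,\dots,y_{t-1}\}.
\end{equation}
This is a valid recursion, since $y_1,\dots,y_{t-1}$ depend only on
$B\cap\{1,\dots,t-1\}$.

No positive output is correct. Indeed, a correct output $y_s$ equals $x_t$ for
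some $t>s$. If it were positive, then \eqref{eq:enum} would give $y_s=t\notin B$,
contrary to \eqref{eq:diag}.

If $B$ is infinite, then by \eqref{eq:diag} infinitely many outputs are positive,
and all of these are mistakes. If $B$ is finite, then from some round on all
unlisted elements of $K_B$ are positive, so from that round on every output is a
mistake.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:union}}

We use the two collections of \cite[Theorem 4.1]{HKMV25}. Let $\cL_+$ consist of
the subsets of $\Z\setminus\{0\}$ that omit finitely many positive integers and
infinitely many negative integers. Let $\cL_-$ be its mirror image under
$x\mapsto -x$.

\begin{proof}
The collection $\cL_+$ contains $\Z_+\cup A$ for every set $A$ of even negative
integers, so it is uncountable. The sequence $z_t=t$ generates it non-uniformly
without samples. By symmetry, the same holds for $\cL_-$ with $z_t=-t$. The
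language $K_B$ lies in $\cL_+$ when $B$ is finite and in $\cL_-$ when $B$ is
infinite. By Lemma~\ref{lem:diagonal}, $\cL_+\cup\cL_-$ is not generatable.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:minimal}}

Here the collections are
\[
  \cL_1=\{K_B : B \text{ is finite}\}
  \qquad\text{and}\qquad
  \cL_2=\{K_B : B \text{ is infinite}\}.
\]

\begin{proof}
Since $B=\Z_+\setminus K_B$, distinct sets $B$ give distinct languages. So
$\cL_1$ is countable and $\cL_2$ is uncountable. Each language of $\cL_1$
contains all sufficiently large integers, so $z_t=t$ generates $\cL_1$
non-uniformly without samples. Each language of $\cL_2$ contains $\Z_-$, so
$z_t=-t$ generates $\cL_2$ uniformly without samples, with $n^\star=1$. By
Lemma~\ref{lem:diagonal}, $\cL_1\cup\cL_2$ is not generatable.
\end{proof}

\begin{remark}[The Original Pair]
In \cite[Theorem 4.3]{HKMV25}, the countable collection consists of $\Z_+$ and
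the languages $\{-i,\dots,-1\}\cup(\Z_+\setminus B)$ with $i\in\Z_+$ and $B$
finite. The uncountable one consists of the languages $\Z_-\cup A$ with
$A\subseteq\Z_+$. They contain our $\cL_1$ and $\cL_2$, respectively, and are
generated by the same two sequences. So the proof covers that pair as well.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:euc}}

We apply the deletion argument of \cite[Section 4.3]{HKMV25} to $\cL_+$.

\begin{proof}
We have seen that $\cL_+$ is uncountable and non-uniformly generatable. Let $S$
be a finite subset of some $K\in\cL_+$. For every integer $z\notin S$, the
language $K\setminus\{z\}$ belongs to $\cL_+$, contains $S$, and omits $z$. So
the languages of $\cL_+$ that contain $S$ intersect in exactly $S$, which is
finite.
\end{proof}

\section{Concluding Remarks}

The failure of union-closedness comes from one family of languages, indexed by
the subsets of $\Z_+$ and split according to whether the index is finite. The
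proof also shows how little freedom the adversary needs. Each language $K_B$ is
presented in a single order $E_B$, fixed before the generator is chosen, and the
$t$-th example even reveals whether $t\in K_B$. So fixing an order for each
language in advance does not restore closure under unions, although fixing one
common order for all languages does \cite{PWZ26}.

\end{document}
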